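\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ken}{\mathcal{K}}
\newcommand{\join}{\leftrightarrow}

\begin{document}

\title{Kendall's problem for helicoidal motions of oriented geodesics in
nonpositive curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be a complete connected oriented Riemannian three-manifold and let
$\alpha\in\R$. The Kendall number of $M$ is the least number of helicoidal
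motions with angular speed $\alpha$ that suffice to take any oriented geodesic
to any other. Anarella and Salvai proved that it is $3$ for Euclidean space if
$\alpha\neq0$. We compute it whenever $\alpha\neq0$ and the curvature is
nonpositive with subquadratic growth (for instance, bounded), and for every
$\alpha$ when the curvature has a negative upper bound. In these cases it is $3$
if $M$ is simply connected or its fundamental group is generated by a closed
geodesic, and $2$ otherwise.

We also show that for $\alpha=0$ negative curvature alone gives no bound. For a
complete rotationally symmetric metric of negative curvature on $\R^3$, the
Kendall number for $\alpha=0$ is exactly $3+\lfloor 2\pi/T\rfloor$, where $T$ is
the total absolute curvature of a plane through the origin. Every integer
$n\geq3$ occurs in this way.
\end{abstract}

\section{Introduction}

A helicoid with angular speed $\alpha$ is swept by a line that advances with
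unit speed along a perpendicular axis, while it turns around the axis at the
rate $\alpha$. If the turning is measured against parallel transport, this
description applies to the geodesics of any complete oriented Riemannian
three-manifold $M$.

Informally, our question is the following: How many helicoidal motions with the
same angular speed must be performed, one after another, to carry an oriented
geodesic of $M$ to a second one? The least number that works for all pairs is the
\textbf{Kendall number} $\Ken_\alpha(M)$. The name comes from D.~Kendall's
question on the number of straight rolls needed to take a ball on a plane to an
arbitrary position, answered by Hammersley \cite{Hammersley} (see also
\cite{BLO}).

The helicoidal version is due to Anarella and Salvai \cite{AS}. They proved that
$\Ken_\alpha(\R^3)=3$ for $\alpha\neq0$, the lower bound coming from a line and
its reverse. For the space form of curvature $\kappa$ they showed that the
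associated control system is controllable exactly when $\alpha^2\neq\kappa$, by
an argument that does not bound the number of pieces. The later articles
\cite{HMS,Salvai} deal with screw motions of bodies in certain symmetric spaces
and in manifolds of constant curvature. Their subject is controllability,
sub-Riemannian geodesics and the length spectrum.

The Euclidean solution is an explicit construction with three axes. We show that
its outcome depends neither on flatness nor on symmetry. Suppose that
$\alpha\neq0$ and the curvature of $M$ is nonpositive and grows subquadratically,
or that $\alpha$ is arbitrary and the curvature has a negative upper bound.
Theorem \ref{Main} states that $\Ken_\alpha(M)=3$ if $M$ is simply connected or
its fundamental group is generated by a closed geodesic, and that
$\Ken_\alpha(M)=2$ in all other cases. Theorem \ref{Hadamard} is more precise for
simply connected $M$: the third piece can be needed only for antiparallel
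geodesics at distance less than $\pi/|\alpha|$, and in $\R^3$ it is needed for all
of these. As a consequence we obtain the Kendall number of every closed oriented
three-manifold of nonpositive curvature, for every $\alpha$. These results are
stated and proved in Section \ref{S2}.

In variable curvature, holonomy may cancel the rotation of a helicoid. The key
estimate, Lemma \ref{twist}, bounds the relevant cancellation along an axis of
length $r$ by a multiple of $\sqrt r$, whereas the helicoid turns through the
angle $\alpha r$. This provides the boundary condition for a fixed point
argument, which produces both pieces at once. The multiple depends on a lower
curvature bound, and we do not know whether our growth assumption can be removed.

Section \ref{S3} shows that the bound $3$ fails completely if $\alpha=0$ and the
curvature is only assumed to be negative. For complete rotationally symmetric
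metrics of negative curvature on $\R^3$ we prove a lower bound for $\Ken_0$ and a
matching upper bound. In particular, for each $n\geq3$ there is such a metric
with $\Ken_0=n$ and $\Ken_\alpha=3$ for all $\alpha\neq0$.

\section{The Kendall number in nonpositive curvature\label{S2}}

Let $M$ be a complete connected oriented Riemannian manifold of dimension three,
with cross product $\times$ and sectional curvature $K$. An \textbf{oriented
geodesic} is the class $\ell=[\sigma]$ of a unit speed geodesic
$\sigma:\R\rightarrow M$ up to translations of the parameter. Its reverse is
denoted by $-\ell$. We write $\gamma_v$ for the geodesic with $\gamma_v'(0)=v$.
The next definition is the one given in \cite{AS} for space forms.

\begin{definition}
Let $\alpha\in\R$, let $v,A\in T_xM$ be orthonormal and let $E$ be the parallel
field along $\gamma_A$ with $E(0)=v$. Put
\begin{equation}
V_{v,A}(t)=\cos(\alpha t)\,E(t)+\sin(\alpha t)\,\gamma_A'(t)\times E(t).
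\label{V}
\end{equation}
The \textbf{$\alpha$-helicoidal curve} starting at $[\gamma_v]$ with \textbf{axis}
$\gamma_A$ is $\Gamma_{v,A}(t)=[\gamma_{V_{v,A}(t)}]$. Its restrictions to compact
intervals, possibly reduced to a point, are called \textbf{pieces}.
\end{definition}

We write $\ell\join m$ if a piece goes from $\ell$ to $m$. The field (\ref{V})
solves the linear equation $\frac{DV}{dt}=\alpha\,\gamma_A'\times V$, which is
invariant under the changes of parameter $t\mapsto t_0\pm t$. Hence the relation
$\join$ is symmetric, and $\ell\join m$ implies $-\ell\join-m$.

\begin{definition}
The \textbf{Kendall number} $\Ken_\alpha(M)$ is the least $n$ such that any two
oriented geodesics of $M$ are the ends of a chain
$m_0\join m_1\join\dots\join m_n$. It is $\infty$ if there is no such $n$.
\end{definition}

Fix $o\in M$ and let $b(R)$ be the maximum of $\sqrt{|K|}$ on the closed ball
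$B(o,R)$. The curvature has \textbf{subquadratic growth} if $b(R)/R\rightarrow0$
as $R\rightarrow\infty$. This does not depend on $o$. We work under either of the
following hypotheses, both of which pass to the universal covering.

\smallskip

(H1) $\alpha\neq0$, $K\leq0$ and the curvature has subquadratic growth.

\smallskip

(H2) $\alpha$ is arbitrary and $K\leq-a^2$ for some constant $a>0$.

\smallskip

A \textbf{Hadamard manifold} is a complete simply connected manifold with
$K\leq0$. Two of its oriented geodesics $[\sigma_1]$, $[\sigma_2]$ are
\textbf{parallel} if $d(\sigma_1(s),\sigma_2(s))$ is bounded on $\R$. We call
$\ell_1$ and $\ell_2$ \textbf{antiparallel} if $\ell_1$ and $-\ell_2$ are parallel.
Under (H2) this happens only for $\ell_2=-\ell_1$.

\begin{theorem}
\label{Hadamard}Let $X$ be an oriented Hadamard three-manifold satisfying
\emph{(H1)} or \emph{(H2)}.

\smallskip

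\emph{a)} Two oriented geodesics which are not antiparallel can be joined by two
pieces. Under \emph{(H1)}, so can two antiparallel geodesics at distance at least
$\pi/|\alpha|$.

\smallskip

\emph{b)} If $X=\R^3$, no other pair can be joined by two pieces.

\smallskip

\emph{c)} Any two oriented geodesics can be joined by three pieces, and no
oriented geodesic can be joined to its reverse by two. Thus, $\Ken_\alpha(X)=3$.
\end{theorem}

Without the assumption on the fundamental group, the answer is as follows.

\begin{theorem}
\label{Main}Let $M$ be a complete connected oriented Riemannian three-manifold
satisfying \emph{(H1)} or \emph{(H2)}. If $\pi_1(M)$ is trivial, or is infinite
cyclic with a generator represented by a closed geodesic, then
$\Ken_\alpha(M)=3$. Otherwise, $\Ken_\alpha(M)=2$.
\end{theorem}

\begin{corollary}
\label{Closed}Let $M$ be a closed connected oriented three-manifold with $K\leq0$
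and let $\alpha\in\R$. If $\alpha=0$ and the universal covering of $M$ is a
Riemannian product $\Sigma\times\R$, then $\Ken_\alpha(M)=\infty$. In all other
cases, $\Ken_\alpha(M)=2$.
\end{corollary}

Reversing the orientation of the manifold changes the sign of $\alpha$. So we
assume from now on that $\alpha\geq0$.

\subsection{Geodesics of a Hadamard manifold}

Let $X$ be an oriented Hadamard three-manifold. We collect some standard facts,
for which we refer to \cite{Ballmann,BH,EO}.

The distance $d$ is convex on $X\times X$, and the square of $d_q=d(q,\cdot)$ is
strictly convex. The nearest point projection onto a geodesic is well defined and
$1$-Lipschitz. Each map $\exp_x^{-1}$ is also $1$-Lipschitz, that is,
\begin{equation}
d(p,q)^2\geq d(x,p)^2+d(x,q)^2-2\,d(x,p)\,d(x,q)\cos\angle_x(p,q).
\label{cosines}
\end{equation}
We denote by $[p,q]$ the segment from $p$ to $q$. If $K\geq-b^2$ along it, the
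Hessian of $d_q$ at $p$ is at most $b\coth(b\,d(p,q))\leq b+1/d(p,q)$. Since balls
are convex,
\begin{equation}
0\leq(\operatorname{Hess}d_q)_p\leq b(R)+1\qquad
\text{if }p,q\in B(o,R)\text{ and }d(p,q)\geq1.
\label{hessian}
\end{equation}

A geodesic quadrilateral with four right angles bounds a flat totally geodesic
rectangle, and two distinct parallel geodesics bound a flat totally geodesic
strip. The union of all the geodesics parallel to a given one is isometric to
$Y\times\R$, where $Y$ is a closed convex subset of $X$ and those geodesics are
the lines $\{y\}\times\R$. A group of isometries of $Y$ with a bounded orbit has
a fixed point. See Chapter II.2 of \cite{BH}.

Let $X(\infty)$ be the ideal boundary and give $\overline X=X\cup X(\infty)$ the
cone topology. The backward and forward ends of $\ell$ are denoted by $\ell^-$
and $\ell^+$. So, $\ell_1$ and $\ell_2$ are antiparallel if and only if
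$\ell_1^-=\ell_2^+$ and $\ell_2^-=\ell_1^+$. We say that two distinct points
$\zeta_1,\zeta_2\in X(\infty)$ are \textbf{mutually visible} if they have open
neighborhoods $U_1,U_2$ in $\overline X$ such that some compact subset of $X$
meets all the segments $[p_1,p_2]$ with $p_i\in U_i\cap X$. This is an open
condition. If $K\leq-a^2<0$, it holds for any two distinct points \cite{EO}.

Let $W_q=-\operatorname{grad}d_q$ be the unit field pointing to $q$. For a unit
vector $v\in T_xX$ we put
\begin{equation*}
\theta_v(q)=\angle\left(v,W_q(x)\right)\qquad\text{and}\qquad
\mathcal C_v=\left\{q\neq x\mid\theta_v(q)<\pi/2\right\}.
\end{equation*}
Applying $\exp_x^{-1}$, we see that for $R<s$,
\begin{equation}
\text{if }[x,q]\text{ meets }B(\gamma_v(s),R)\text{, then }q\in\mathcal C_v
\text{ and }\sin\theta_v(q)\leq R/s.
\label{smallangle}
\end{equation}
Finally, $\Delta_v(r)$ is the closed disc of radius $r$ centered at $0$ in
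$v^\bot$, and $D_v(r)=\exp_x\Delta_v(r)$.

\subsection{Aiming a helicoidal curve at a point}

Fix a unit vector $v\in T_xX$. Let $q\in\mathcal C_v$ and let $A$ be a unit vector
in $v^\bot$. The geodesic $\gamma_A$ does not pass through $q$, and so $W_q$ is
nowhere tangent to it. With $E$ as in (\ref{V}), we can write
\begin{equation}
W_q(\gamma_A(t))=\sin\beta\ \gamma_A'+\cos\beta\left(\cos\omega\ E+
\sin\omega\ \gamma_A'\times E\right),
\label{latlong}
\end{equation}
with $|\beta|<\pi/2$. At $t=0$ we have $\cos\beta\cos\omega=\cos\theta_v(q)>0$. We
choose $|\omega|<\pi/2$ there and extend $\omega$ continuously, as a real valued
function, to all $t\geq0$. Then
\begin{equation}
|\beta|\leq\theta_v(q)\quad\text{and}\quad|\omega|\leq\theta_v(q)\qquad
\text{at }t=0.
\label{initial}
\end{equation}
Put $\psi=\omega-\alpha t$. The functions $\beta=\beta_v(q,A,t)$ and
$\psi=\psi_v(q,A,t)$ are continuous in $(q,A,t)$. Comparing (\ref{V}) and
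(\ref{latlong}) we obtain
\begin{equation}
V_{v,A}(t)=\left\{
\begin{array}{rl}
W_q(\gamma_A(t)) & \text{if }(\beta,\psi)=(0,0),\\
-W_q(\gamma_A(t)) & \text{if }(\beta,\psi)=(0,-\pi).
\end{array}\right.
\label{aim}
\end{equation}
Since $\sin\beta=-\frac{d}{dt}d_q(\gamma_A(t))$, the function $\beta$ is positive
before the point of the complete geodesic $\gamma_A$ nearest to $q$, and negative
after it.

\begin{lemma}
\label{twist}Let $q\in\mathcal C_v$ and $\theta=\theta_v(q)$. Suppose that
$\beta_v(q,A,r)=0$ for some $r>0$.

\smallskip

\emph{a)} It holds that $r\leq d(x,q)\sin\theta$.

\smallskip

\emph{b)} If $\operatorname{Hess}d_q\leq C$ at the points of $\gamma_A([0,r])$,
then
\begin{equation*}
\psi_v(q,A,r)\leq\theta+\sqrt{Cr\tan\theta}-\alpha r.
\end{equation*}
\end{lemma}

\begin{proof}
a) Let $p=\gamma_A(r)$. The triangle with vertices $x,p,q$ has a right angle at
$p$, and the cosine of its angle at $x$ is at most $\sin\theta$. By
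(\ref{cosines}),
\begin{equation*}
d(x,q)^2\geq r^2+d(p,q)^2\qquad\text{and}\qquad
d(p,q)^2\geq r^2+d(x,q)^2-2r\,d(x,q)\sin\theta.
\end{equation*}
The sum of these inequalities gives the assertion.

b) Let $H$ be the Hessian of $d_q$, regarded as a symmetric operator. Along
$\gamma=\gamma_A$ we have $\frac{D}{dt}W_q=-H\gamma'$. Hence
$\beta'\cos\beta=-\langle H\gamma',\gamma'\rangle\leq0$. Since $0\leq H\leq C$, it
holds that $H^2\leq CH$. Differentiating (\ref{latlong}) we get
\begin{equation*}
(\beta')^2+(\omega')^2\cos^2\beta=\|H\gamma'\|^2\leq
C\langle H\gamma',\gamma'\rangle=-C\beta'\cos\beta.
\end{equation*}
We discard the first term, divide by $\cos^2\beta$ and integrate. As $\beta(r)=0$
and $0\leq\beta(0)\leq\theta$,
\begin{equation*}
\int_0^r(\omega')^2\,dt\leq C\int_0^{\beta(0)}\frac{du}{\cos u}\leq C\tan\theta.
\end{equation*}
By the Cauchy--Schwarz inequality and (\ref{initial}),
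$\omega(r)\leq\theta+\sqrt{Cr\tan\theta}$.
\end{proof}

\begin{definition}
Let $r>0$. A point $q\in\mathcal C_v$ is \textbf{$r$-regular} for $v$ if
$\psi_v(q,A,r)<0$ for every unit vector $A\in v^\bot$ such that
$\beta_v(q,A,r)=0$.
\end{definition}

Next we turn the problem of aiming at $q$ into a fixed point problem. The device
of adding a vector field and projecting back to a convex set is a standard one
\cite{HS}.

\begin{lemma}
\label{fixed}For each $r>0$ there is a continuous map
$S_v:\mathcal C_v\times\Delta_v(r)\rightarrow\Delta_v(r)$ with the following
property. If $q$ is $r$-regular for $v$ and $S_v(q,z)=z$, then the oriented
geodesic $m$ going from $\exp_xz$ to $q$ satisfies $[\gamma_v]\join m$.
\end{lemma}

\begin{proof}
Let $\chi(u)=\sin u$ for $|u|\leq\pi/2$ and $\chi(u)=u/|u|$ otherwise. For a unit
vector $A\in v^\bot$ and $t\geq0$ we define
\begin{equation*}
F(q,tA)=\chi(\psi)\cos\beta\ A+\sin\beta\ v\times A,
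\end{equation*}
where $\beta$ and $\psi$ are evaluated at $(q,A,t)$. At $t=0$ we have
$\chi(\psi)=\sin\omega$. By (\ref{latlong}), the right hand side is then
$v\times W_q(x)$, which does not depend on $A$. Hence $F$ is a well defined
continuous map from $\mathcal C_v\times v^\bot$ to $v^\bot$.

Let $S_v(q,z)$ be the point of $\Delta_v(r)$ nearest to $z+F(q,z)$. Suppose that
$S_v(q,z)=z$, with $z=tA$. Then either $F(q,z)=0$, or $t=r$ and $F(q,z)$ is a
positive multiple of $A$. In the second case, $\beta=0$ and $\psi>0$ at $(q,A,r)$,
which is excluded if $q$ is $r$-regular. So $F(q,z)=0$, that is, $\beta=\psi=0$.
By (\ref{aim}), $\Gamma_{v,A}(t)=m$.
\end{proof}

\subsection{Joining two geodesics by two pieces}

The intermediate geodesic will be found by aiming two helicoidal curves at each
other.

\begin{lemma}
\label{bridge}Let $v,w$ be unit tangent vectors of $X$ and let $r>0$. Suppose that
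all the points of $D_w(r)$ are $r$-regular for $v$ and that all the points of
$D_v(r)$ are $r$-regular for $w$. Then there is an oriented geodesic $m$, going
from a point of $D_v(r)$ to a point of $D_w(r)$, such that
$[\gamma_v]\join m\join-[\gamma_w]$.
\end{lemma}

\begin{proof}
By Brouwer's theorem, the continuous map
\begin{equation*}
(z_1,z_2)\mapsto\left(S_v(\exp z_2,z_1),S_w(\exp z_1,z_2)\right)
\end{equation*}
of $\Delta_v(r)\times\Delta_w(r)$ into itself has a fixed point $(z_1,z_2)$. Let
$m$ go from $\exp z_1$ to $\exp z_2$. Lemma \ref{fixed} gives $[\gamma_v]\join m$
and $[\gamma_w]\join-m$.
\end{proof}

In the next two proofs we use the following notation. Given $\ell_1=[\sigma_1]$,
$\ell_2=[\sigma_2]$ and $s>0$, we put
\begin{equation*}
v=\sigma_1'(-s),\quad w=-\sigma_2'(s),\quad
L(s)=d(\sigma_1(-s),\sigma_2(s)),\quad h=d(\sigma_1(0),\sigma_2(0)).
\end{equation*}
Thus $[\gamma_v]=\ell_1$, $-[\gamma_w]=\ell_2$ and $L(s)\leq2s+h$. Also,
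$\gamma_v(s)=\sigma_1(0)$ and $\gamma_w(s)=\sigma_2(0)$.

\begin{proposition}
\label{visible}Let $X$ be any oriented Hadamard three-manifold and let $\alpha$ be
arbitrary. If $\ell_1^-$ and $\ell_2^+$ are mutually visible, then there exists
$m$ with $\ell_1\join m\join\ell_2$. Moreover, $m^+$ can be taken in any prescribed
neighborhood of $\ell_2^+$.
\end{proposition}

\begin{proof}
Take neighborhoods $U_1,U_2$ of $\ell_1^-,\ell_2^+$ and a compact set $Z$ as in the
definition of mutual visibility. Choose $R>0$ with
$Z\subset B(\sigma_1(0),R)\cap B(\sigma_2(0),R)$ and let $r=3R$. For large $s$ we
have $D_v(r)\subset U_1$ and $D_w(r)\subset U_2$. If $q\in D_w(r)$, then
$[\sigma_1(-s),q]$ meets $Z$. By (\ref{smallangle}), $q\in\mathcal C_v$ and
\begin{equation*}
d(\sigma_1(-s),q)\sin\theta_v(q)\leq(2s+h+r)R/s<r,
\end{equation*}
provided that $s$ is large. By Lemma \ref{twist} (a), $\beta_v(q,A,r)$ vanishes for
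no $A$, and so $q$ is $r$-regular for $v$. The same holds with $v$ and $w$
interchanged. Lemma \ref{bridge} gives a geodesic $m_s$ with
$\ell_1\join m_s\join\ell_2$.

This geodesic passes through a point $y_s\in Z$ and afterwards through a point
$q_s\in D_w(r)$. As $s\rightarrow\infty$, the points $y_s$ stay in a compact set
and $q_s\rightarrow\ell_2^+$. The vector $W_q(y)$ depends continuously on $y\in X$
and $q\in\overline X\setminus\{y\}$, and the end of a ray depends continuously on
its initial velocity. Hence $m_s^+\rightarrow\ell_2^+$.
\end{proof}

When visibility is not available, we use discs whose radii grow with $s$.

\begin{proposition}
\label{distinct}Suppose that $X$ satisfies \emph{(H1)}. If $\ell_1^-\neq\ell_2^+$,
then there exists $m$ with $\ell_1\join m\join\ell_2$.
\end{proposition}

\begin{proof}
The function $L$ is convex and unbounded on $[0,\infty)$. So $L(s)/s$ converges to
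some $\lambda\in(0,2]$. We fix $0<\varepsilon<\lambda/4$ such that
\begin{equation*}
\frac{1+(\lambda-\varepsilon)^2-(1+\varepsilon)^2}{2(\lambda+\varepsilon)}>
\frac\lambda4.
\end{equation*}
This is possible because the left hand side tends to $\lambda/2$ as
$\varepsilon\rightarrow0$. Let $r=\varepsilon s$ and $q\in D_w(r)$. The distance
from $\sigma_1(-s)$ to $q$ lies between $L(s)-r$ and $L(s)+r$, and
$d(\sigma_1(0),q)\leq s+h+r$. For large $s$, (\ref{cosines}) yields
\begin{equation*}
\cos\theta_v(q)\geq\frac{s^2+(L(s)-r)^2-(s+h+r)^2}{2s\,(L(s)+r)}>\frac\lambda4.
\end{equation*}
In particular, $q\in\mathcal C_v$ and $\tan\theta_v(q)\leq4/\lambda$.

For large $s$, the discs $D_v(r)$ and $D_w(r)$ lie in $B(o,2s)$ and are at distance
at least $1$ from each other. By (\ref{hessian}) and Lemma \ref{twist} (b), whenever
$\beta_v(q,A,r)=0$ we have
\begin{equation*}
\psi_v(q,A,r)\leq\frac\pi2+\sqrt{\frac{4\varepsilon s\,(b(2s)+1)}{\lambda}}
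-\alpha\varepsilon s.
\end{equation*}
The right hand side does not depend on $q$ or $A$. It is negative for large $s$,
since $\alpha>0$ and $b(2s)/s\rightarrow0$. Then all the points of $D_w(r)$ are
$r$-regular for $v$. The argument is symmetric in $v$ and $w$, and Lemma
\ref{bridge} applies.
\end{proof}

For antiparallel geodesics, one of the two pieces has to make an additional half
turn. The flat strip provides the room for it.

\begin{proposition}
\label{anti}Suppose that $X$ satisfies \emph{(H1)}. If $\ell_1$ and $\ell_2$ are
antiparallel at distance $h\geq\pi/\alpha$, then there exists $m$ with
$\ell_1\join m\join\ell_2$.
\end{proposition}

\begin{proof}
We identify the strip bounded by the two geodesics with $\R\times[0,h]$, in such a
way that $\ell_1=[\sigma]$ and $\ell_2=-[\tau]$, where $\sigma(s)=(s,0)$ and
$\tau(s)=(s,h)$. If $h=\pi/\alpha$, a single piece whose axis crosses the strip
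joins them. So we may fix
\begin{equation*}
\pi/\alpha<r_2<h\qquad\text{and}\qquad0<r_1<h-r_2.
\end{equation*}
Let $v=\sigma'(-s)$ and $w=-\tau'(s)$. Now $[\gamma_v]=\ell_1$ and
$[\gamma_w]=\ell_2$. We have
\begin{equation*}
D_w(r_2)\subset B(\gamma_v(2s),2h)\qquad\text{and}\qquad
D_v(r_1)\subset B(\gamma_w(2s),2h).
\end{equation*}
By (\ref{smallangle}), for $s>h$ these discs lie in $\mathcal C_v$ and
$\mathcal C_w$, respectively, and the corresponding angles $\theta$ satisfy
$\sin\theta\leq h/s$. For large $s$ we may apply Lemma \ref{twist} (b) at both ends
with $C=b(2s)+1$. By (H1), $\theta+\sqrt{Ch\tan\theta}$ tends to zero uniformly as
$s\rightarrow\infty$. Since $\alpha r_1>0$ and $\alpha r_2>\pi$, we can fix $s$ so
large that every point of $D_w(r_2)$ is $r_1$-regular for $v$ and
\begin{equation}
\psi_w(q,A,r_2)<-\pi\qquad\text{whenever }q\in D_v(r_1)\text{ and }
\beta_w(q,A,r_2)=0.
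\label{top}
\end{equation}

Let $A_0\in w^\bot$ be the unit vector pointing into the strip and let
$A_\varphi=\cos\varphi\,A_0+\sin\varphi\ w\times A_0$. The point of $\gamma_{A_0}$
nearest to $\sigma(-s)$ is $\sigma(s)=\gamma_{A_0}(h)$. Hence the point nearest to
any $q\in D_v(r_1)$ has parameter at least $h-r_1>r_2$. Since $A_\pi=-A_0$, we get
\begin{equation}
\beta_w(q,A_0,t)>0>\beta_w(q,A_\pi,t)\qquad\text{for }0\leq t\leq r_2.
\label{sides}
\end{equation}

Let $Q=[0,\pi]\times[0,r_2]$. For $q\in D_v(r_1)$ and $(\varphi,t)\in Q$, let
$\widehat S(q,\varphi,t)$ be the point of $Q$ nearest to
$(\varphi+\beta,\,t+\psi+\pi)$, where $\beta=\beta_w(q,A_\varphi,t)$ and
$\psi=\psi_w(q,A_\varphi,t)$. Suppose that $\widehat S(q,\varphi,t)=(\varphi,t)$.
Then $\beta>0$ would force $\varphi=\pi$, and $\beta<0$ would force $\varphi=0$.
Both contradict (\ref{sides}), and so $\beta=0$. In the same way, $\psi>-\pi$ would
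force $t=r_2$, contradicting (\ref{top}), and $\psi<-\pi$ would force $t=0$,
contradicting (\ref{initial}). Thus $(\beta,\psi)=(0,-\pi)$.

By Brouwer's theorem, the map
\begin{equation*}
(z,\varphi,t)\mapsto\left(S_v(\gamma_{A_\varphi}(t),z),
\widehat S(\exp z,\varphi,t)\right)
\end{equation*}
of $\Delta_v(r_1)\times Q$ into itself has a fixed point $(z,\varphi,t)$. Let $m$ go
from $p_1=\exp z$ to $p_2=\gamma_{A_\varphi}(t)$. Then $\ell_1\join m$ by Lemma
\ref{fixed}. By (\ref{aim}), $V_{w,A_\varphi}(t)=-W_{p_1}(p_2)$, which is the
velocity of $m$ at $p_2$. Therefore $\ell_2\join m$.
\end{proof}

\subsection{Proofs of the results of this section}

We first extend to Hadamard manifolds the obstruction found in \cite{AS} for
Euclidean space.

\begin{proposition}
\label{reverse}In any oriented Hadamard three-manifold, and for any $\alpha$, there
are no oriented geodesics $\ell,m$ with $\ell\join m\join-\ell$.
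\end{proposition}

\begin{proof}
Suppose that $\ell=[\sigma]$ and $m=[\mu]$ are such geodesics. By the first
variation formula, the ends of the axis of each piece give a critical point of the
smooth convex function $(s,u)\mapsto d(\sigma(s),\mu(u))^2$. Hence both axes are
shortest segments from $\ell$ to $m$, of the same length $t$. If $t=0$, then
$\ell=m=-\ell$, which is absurd. If $t>0$ and the segments coincide, then the
velocity of $m$ at their end equals both $V_{v,A}(t)$ and $V_{-v,A}(t)=-V_{v,A}(t)$,
which is also absurd.

If the segments are different, they are opposite sides of a quadrilateral with four
right angles, which bounds a flat totally geodesic rectangle. So there is a sign
$\epsilon$ such that the parallel transport along either segment takes $\sigma'$ to
$\epsilon\mu'$. By (\ref{V}), the piece starting at $\ell$ gives
$\cos(\alpha t)=\epsilon$ and the one starting at $-\ell$ gives
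$\cos(\alpha t)=-\epsilon$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{Hadamard}]
a) If $\ell_1$ and $\ell_2$ are not antiparallel, we may suppose, interchanging
them if necessary, that $\ell_1^-\neq\ell_2^+$. We apply Proposition \ref{distinct}
under (H1) and Proposition \ref{visible} under (H2). The second assertion is
Proposition \ref{anti}.

\smallskip

b) Let $\ell_1$ and $\ell_2$ be vertical lines at distance $h$, with directions $e_3$
and $-e_3$. Suppose that a line $m$ is reached from $\ell_i$ at time $t_i$ along an
axis with direction $A_i$, for $i=1,2$. Both $A_i$ are horizontal and orthogonal to
$m$.

If $m$ is not vertical, then $A_2=\pm A_1$. Changing the signs of $A_2$ and $t_2$ if
necessary, we have $A_2=A_1$. The two expressions (\ref{V}) for the direction of $m$
show that $\alpha(t_1-t_2)$ is an odd multiple of $\pi$. The function
$\langle\cdot,A_1\rangle$ is constant on each of the three lines, and so
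$|t_1-t_2|\leq h$.

If $m$ is vertical, we take $t_i\geq0$, so that $t_i$ is the distance from $m$ to
$\ell_i$. Then $|t_1-t_2|\leq h$ and $\cos(\alpha t_1)=-\cos(\alpha t_2)=\pm1$. Again
$\alpha(t_1-t_2)$ is an odd multiple of $\pi$. In both cases, $h\geq\pi/\alpha$.

\smallskip

c) By (a) and Proposition \ref{reverse}, it remains to join two antiparallel
geodesics $\ell_1=[\gamma_v]$ and $\ell_2$ by three pieces. Let $m=\Gamma_{v,A}(t)$,
with any $A$ and with $t>0$, $\alpha t<\pi$. If $m$ were antiparallel to $\ell_2$,
it would be parallel to $\ell_1$, and these two geodesics would bound a flat strip
containing $\gamma_A([0,t])$. Under (H2) there are no such strips. Under (H1) we
would get $V_{v,A}(t)=E(t)$, which is false. So (a) joins $m$ to $\ell_2$ by two
pieces.
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{Main}]
Given $\ell$, the unit vectors tangent to the geodesics $m$ with $\ell\join m$
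depend smoothly on four parameters: a point on $\ell$, the direction of the axis,
the time and a point on $m$. They form a null set in the five dimensional unit
tangent bundle. Hence $\Ken_\alpha(M)\geq2$.

Write $M=G\backslash X$, where $X$ is the universal covering. Chains of pieces in $X$
project to chains in $M$, and a chain in $M$ lifts to a chain beginning at any given
lift of its first geodesic. By Theorem \ref{Hadamard}, $\Ken_\alpha(M)\leq3$.

The condition on $\pi_1(M)$ in the statement holds if and only if $G$ fixes an
oriented geodesic of $X$. Indeed, $G$ acts on such a geodesic freely and discretely
by translations, so it is trivial or generated by one of them. Conversely, a
generator represented by a closed geodesic translates one of its lifts.

Suppose that $G$ fixes $\tilde\ell$ and let $\ell$ be its projection. The only lift of
$-\ell$ is $-\tilde\ell$. By Proposition \ref{reverse}, $\ell$ and $-\ell$ cannot be
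joined by two pieces, and so $\Ken_\alpha(M)=3$.

Now suppose that $\ell_1$ and $\ell_2$ cannot be joined by two pieces, and take lifts
$\tilde\ell_1$, $\tilde\ell_2$. By Theorem \ref{Hadamard} (a), $g\tilde\ell_1$ is
parallel to $-\tilde\ell_2$ for all $g\in G$. Under (H2) this means that
$g\tilde\ell_1=-\tilde\ell_2$ for all $g$, and so $G$ fixes $\tilde\ell_1$. Under (H1)
it implies that $G$ fixes both ends of $\tilde\ell_1$. Then $G$ permutes the geodesics
parallel to $\tilde\ell_1$, whose union is $Y\times\R$, and it acts on $Y$ by
isometries. All the $g\tilde\ell_1$ are at distance less than $\pi/\alpha$ from
$\tilde\ell_2$. So this action has a bounded orbit, and hence a fixed point. Again $G$
fixes an oriented geodesic.
\end{proof}

\begin{proof}[Proof of Corollary \protect\ref{Closed}]
Write $M=G\backslash X$ as above. The group $G$ fixes no geodesic, since the distance
to it would be an unbounded continuous function on $M$. If $\alpha\neq0$, then (H1)
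holds and Theorem \ref{Main} applies.

Let $\alpha=0$. If $X=\Sigma\times\R$, let $\xi$ be a parallel unit field on $X$. The
number $\langle\sigma',\xi\rangle$ is the same for all the geodesics $[\sigma]$ of a
chain. Hence the unit vectors tangent to the geodesics of $M$ reachable from a given
one form a null set, and $\Ken_0(M)=\infty$.

Otherwise $X$ is irreducible, and we use three known results.
\begin{itemize}
\item By rank rigidity \cite[Chapter IV]{Ballmann}, an irreducible Hadamard manifold
covering a closed manifold is a symmetric space of rank at least two or contains a
geodesic bounding no flat strip. The first case does not occur in dimension three.
\item The two ends of a geodesic bounding no flat strip are mutually visible
\cite[Lemma III.3.1]{Ballmann}.
\item If there is such a geodesic, every orbit of the cocompact group $G$ in
$X(\infty)$ is dense (\cite{Axial}; see also \cite[Section III.3]{Ballmann}).
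\end{itemize}
Since mutual visibility is an open condition, any two oriented geodesics of $M$ have
lifts $\tilde\ell_1,\tilde\ell_2$ such that $\tilde\ell_1^-$ and $\tilde\ell_2^+$ are
mutually visible. Proposition \ref{visible} gives $\Ken_0(M)\leq2$. Equality follows
from the count of parameters in the previous proof.
\end{proof}

\begin{remark}
The growth condition in \emph{(H1)} was used only to bound the constant $C$ of Lemma
\ref{twist} \emph{(b)}. We do not know whether $\Ken_\alpha(X)=3$ for all Hadamard
three-manifolds when $\alpha\neq0$. Some restriction on positive curvature is
certainly needed, since $\Ken_{\pm1}(S^3)=\infty$ by \cite{AS}.
\end{remark}

\section{Kendall's problem for angular speed zero\label{S3}}

In this section $\alpha=0$, so that a piece moves a geodesic by parallel transport
along a perpendicular axis. Let $X$ be $\R^3$ with a complete smooth metric of
negative sectional curvature which is \textbf{rotationally symmetric}, that is,
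invariant under $O(3)$. The planes through the origin $o$ are totally geodesic and
mutually isometric. We call $T\in(0,\infty]$ the integral of $|K|$ over one of them.

\begin{theorem}
\label{Zero}For every complete rotationally symmetric metric of negative curvature on
$X=\R^3$,
\begin{equation*}
\Ken_0(X)=3+\left\lfloor\frac{2\pi}{T}\right\rfloor,
\end{equation*}
where $2\pi/T=0$ if $T=\infty$. This many pieces are needed to join a geodesic
through the origin to its reverse.
\end{theorem}

In geodesic polar coordinates the metric is $d\rho^2+f(\rho)^2g_{S^2}$, and the planes
through $o$ have curvature $-f''/f$. So $f'$ increases strictly from $1$ to a limit
$c\in(1,\infty]$, and $T=2\pi(c-1)$. We put
\begin{equation*}
\delta=\pi\left(1-1/c\right)\in(0,\pi].
\end{equation*}
Since $\pi/\delta=1+2\pi/T$, the number in the theorem is the least integer $n$ such
that
\begin{equation}
(n-1)\,\delta>\pi.
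\label{threshold}
\end{equation}

A nondegenerate geodesic triangle with vertices $o,p,q$ lies in a plane through $o$.
Let $\phi$ be its angle at $o$ and let $\rho(u)$, $0\leq u\leq\phi$, describe the side
$[p,q]$ in polar coordinates. By the Gauss--Bonnet theorem, the total absolute
curvature of the triangle is
\begin{equation}
\Omega=\int_0^\phi\left(f'(\rho(u))-1\right)du=\pi-\phi-\angle_p(o,q)-\angle_q(o,p).
\label{GB}
\end{equation}

\subsection{The lower bound}

We assign to each oriented geodesic a point of the unit sphere $S^2\subset T_oX$ and
show that one piece moves it less than $\delta$. Let $P:TX\rightarrow T_oX$ be the
parallel transport along the segments ending at $o$. The \textbf{central direction}
of $\ell=[\sigma]$ is
\begin{equation*}
e(\ell)=P\sigma'(s_0),
\end{equation*}
where $\sigma(s_0)$ is the point of $\ell$ nearest to $o$. Clearly,
$e(-\ell)=-e(\ell)$.

\begin{lemma}
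\label{holonomy}Let $U$ be a parallel unit field along a unit speed geodesic $\gamma$,
and let $y$ be the point of $\gamma$ nearest to $o$. Given a point $x\neq o$ of
$\gamma$, define $\Phi\in[0,\pi/2]$ by
$\sin\Phi=|\langle\gamma',\partial_\rho\rangle_x|$. Then
\begin{equation*}
\angle\left(PU(x),PU(y)\right)\leq\delta\,\Phi/\pi,
\end{equation*}
and the inequality is strict if $\Phi>0$.
\end{lemma}

\begin{proof}
If $x=y$ or $y=o$, the left hand side vanishes. Otherwise, the triangle with vertices
$o,x,y$ has a right angle at $y$ and the angle $\pi/2-\Phi$ at $x$. By (\ref{GB}),
$\Omega=\Phi-\phi$ and $\Phi=\int_0^\phi f'(\rho(u))\,du$. Hence $\phi>\Phi/c$, and so
$\Omega<\delta\Phi/\pi$. The plane of the triangle is totally geodesic. Thus, the
parallel transport around the triangle is a rotation through the angle $\Omega$ about
the normal of the plane, and it moves each unit vector by an angle at most $\Omega$.
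\end{proof}

\begin{proposition}
\label{cap}For each $0$-helicoidal curve $\Gamma$ in $X$ there exists $u\in S^2$ such
that $\angle(e(\Gamma(t)),u)<\delta/2$ for all $t$. Moreover, $e(\Gamma(t))=u$
whenever $\Gamma(t)$ passes through $o$.
\end{proposition}

\begin{proof}
Let $\gamma$ be the axis and let $E$ be the parallel field along it which is tangent
to the geodesics $\Gamma(t)$. Let $y$ be the point of $\gamma$ nearest to $o$, and put
$u=PE(y)$ and $x=\gamma(t)$. If $\Gamma(t)$ passes through $o$, then $x=y$, because
$\Gamma(t)$ is perpendicular to $\gamma$. In this case $u$ is the velocity of
$\Gamma(t)$ at $o$, as asserted.

Otherwise $x\neq o$. Let $\Phi$ and $\Psi$ be the angles that Lemma \ref{holonomy}
associates at $x$ with $\gamma$ and with $\Gamma(t)$, respectively. The velocities of
these geodesics at $x$ are orthonormal. Hence $\sin^2\Phi+\sin^2\Psi\leq1$, that is,
$\Phi+\Psi\leq\pi/2$. We apply the lemma to the velocity field of $\Gamma(t)$ and to
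$E$, and obtain
\begin{equation*}
\angle(e(\Gamma(t)),u)\leq\angle(e(\Gamma(t)),PE(x))+\angle(PE(x),u)
\leq\frac\delta\pi(\Psi+\Phi)\leq\frac\delta2.
\end{equation*}
The second inequality is strict if $\Psi+\Phi>0$, and the third one is strict if not.
\end{proof}

\begin{corollary}
\label{lower}If a geodesic $\ell$ through $o$ is joined to $-\ell$ by $n\geq2$ pieces,
then $n$ satisfies \emph{(\ref{threshold})}.
\end{corollary}

\begin{proof}
By Proposition \ref{cap}, the first and the last pieces move the central direction
less than $\delta/2$ each, and each of the other $n-2$ moves it less than $\delta$. On
the other hand, $\angle(e(\ell),e(-\ell))=\pi$.
\end{proof}

\subsection{The upper bound}

Now we move the two ends of a geodesic alternately. We identify $X(\infty)$ with $S^2$
by means of the rays from $o$, and put
\begin{equation*}
e^+(\ell)=\ell^+\qquad\text{and}\qquad e^-(\ell)=-(\ell^-),
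\end{equation*}
the latter being the antipode of $\ell^-$ in $S^2$. Notice that
$e^\pm(-\ell)=-e^\mp(\ell)$. If $\ell$ passes through $o$, both vectors equal
$e(\ell)$.

\begin{lemma}
\label{step}Let $\epsilon$ be a sign and suppose that
$\angle(e^\epsilon(\ell_1),e^{-\epsilon}(\ell_2))<\delta$. Then there exists $m$ with
$\ell_1\join m\join\ell_2$ and $e^{-\epsilon}(m)$ as close as desired to
$e^{-\epsilon}(\ell_2)$.
\end{lemma}

\begin{proof}
Reversing all the geodesics if necessary, we may suppose that $\epsilon=-$. Then the
hypothesis says that $\angle(\ell_1^-,\ell_2^+)>\pi/c$. Choose $R$ such that this angle
is greater than $\pi/f'(R)$. For $p,q\in X$ in small neighborhoods of $\ell_1^-$ and
$\ell_2^+$, the angle $\phi=\angle_o(p,q)$ is also greater than $\pi/f'(R)$. If $[p,q]$
did not meet $B(o,R)$, then (\ref{GB}) would give
\begin{equation*}
f'(R)\,\phi\leq\int_0^\phi f'(\rho(u))\,du\leq\pi,
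\end{equation*}
a contradiction. So $\ell_1^-$ and $\ell_2^+$ are mutually visible, and Proposition
\ref{visible} applies.
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{Zero}]
By Corollary \ref{lower}, it suffices to show that $n$ pieces join any $\ell_1$ to any
$\ell_2$ if $n$ satisfies (\ref{threshold}). Since angles do not exceed $\pi$, this
follows from the next assertion, which we prove by induction on $n\geq2$: If
\begin{equation*}
\angle\left(e^\epsilon(\ell_1),e^{(-1)^{n-1}\epsilon}(\ell_2)\right)<(n-1)\,\delta
\end{equation*}
for some sign $\epsilon$, then $\ell_1$ and $\ell_2$ can be joined by $n$ pieces.

The case $n=2$ is Lemma \ref{step}. Let $n\geq3$ and call
$u=e^{(-1)^{n-1}\epsilon}(\ell_2)$. On a shortest arc from $e^\epsilon(\ell_1)$ to $u$ we
choose $w$ with
\begin{equation*}
\angle(e^\epsilon(\ell_1),w)<\delta\qquad\text{and}\qquad\angle(w,u)<(n-2)\,\delta.
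\end{equation*}
We apply Lemma \ref{step} to $\ell_1$ and the geodesic $[\gamma_w]$ through $o$, and keep
only the first piece. This gives $m$ with $\ell_1\join m$ and
$\angle(e^{-\epsilon}(m),u)<(n-2)\delta$. By the induction hypothesis with the sign
$-\epsilon$, the geodesic $m$ is joined to $\ell_2$ by $n-1$ pieces.
\end{proof}

\subsection{Examples}

\begin{example}
\emph{a)} Hyperbolic space satisfies \emph{(H2)}. Hence $\Ken_\alpha(H^3)=3$ for all
$\alpha$, which sharpens the controllability proved in \cite{AS}. For $\alpha=0$ this is
also the case $T=\infty$ of Theorem \ref{Zero}.

\smallskip

\emph{b)} Given an integer $n\geq3$, let $X_n$ be $\R^3$ with the metric determined by
\begin{equation*}
f(\rho)=c\rho-(c-1)\arctan\rho,\qquad c=1+\frac2{2n-5}.
\end{equation*}
The function $f$ is odd and analytic with $f'(0)=1$, so the metric is complete and real
analytic. We have $f(\rho)\geq\rho$ and $f'(\rho)=1+(c-1)\rho^2/(1+\rho^2)$. The sectional
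curvatures lie between $-f''/f$ and $(1-(f')^2)/f^2$, and both expressions tend to
$-2(c-1)$ at the origin. It follows that $1-c^2\leq K<0$. Also, $2\pi/T=n-5/2$. By
Theorems \ref{Hadamard} and \ref{Zero},
\begin{equation*}
\Ken_0(X_n)=n\qquad\text{and}\qquad\Ken_\alpha(X_n)=3\quad\text{for all }\alpha\neq0.
\end{equation*}
\end{example}

Thus, no bound for the Kendall number survives if the condition $\alpha\neq0$ is omitted
from (H1), or if (H2) is weakened to $K<0$. This is so even among manifolds of bounded
curvature whose Kendall number is finite.

\end{document}
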